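\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\smallskip\noindent{\em Step #1.}}

\begin{document}

\title[Consistent reconstruction at every redundancy]{Sharp error bounds for consistent reconstruction at every redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consistent reconstruction estimates a signal in $\R^d$ from $N$ linear measurements with uniform noise on $[-\delta,\delta]$ by choosing any vector compatible with the data. Powell and Whitehouse bounded its mean squared worst case error for i.i.d.\ measurement vectors satisfying $\Pr[|\ip{x}{\varphi}|\le t]\le\alpha t^s$ for all unit vectors $x$. Their bound is informative once $N$ is at least of order $d\ln d$. We find the optimal order under this hypothesis for every $N$. Up to factors depending only on $s$, it is
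$$\delta^2\alpha^{2/s}\,\frac{d^2}{N^2}\Big(\frac{N}{N-d+1}\Big)^{2/s}$$
when $N>d-1+2/s$, and there is no finite bound otherwise. For vectors that are uniform on the sphere, or centered and log-concave with the same covariance, the error has exact order $\delta^2d^3/(N-d)^2$ for all $N\ge d+2$. In the uniform case the leading constant is $8/\pi$ when $1\ll N-d\ll d$. The main tool is a bound on the probability that bi-caps with arbitrarily distributed centers fail to cover the sphere, valid down to $N=d$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a signal $x\in\R^d$ is observed through
$$q_n=\ip{x}{\varphi_n}+\epsilon_n,\qquad 1\le n\le N.$$
Throughout, $N\ge d$, the $\varphi_n$ are copies of a random vector $\varphi\in\R^d$, the $\epsilon_n$ are uniform on $[-\delta,\delta]$, and all of these variables are independent. An estimate $\widetilde x$ is {\em consistent} if $|\ip{\widetilde x}{\varphi_n}-q_n|\le\delta$ for every $n$. The errors $\widetilde x-x$ of the consistent estimates form the {\em error polytope}
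$$P_N=\bigcap_{n=1}^N E_n,\qquad E_n=\{u\in\R^d:|\ip{u}{\varphi_n}-\epsilon_n|\le\delta\},$$
and the worst case error is
$$W_N=\sup\{\|u\|:u\in P_N\}.$$

Powell and Whitehouse \cite{PW} studied $W_N$ under the admissibility condition
\begin{equation}\label{adm}
\forall\,t\ge0,\ \forall\,x\in\Sd,\qquad \Pr[|\ip{x}{\varphi}|\le t]\le\alpha t^s .
\end{equation}
Their general result, \cite[Theorem 5.5]{PW}, says that if $\varphi$ is a unit vector satisfying \eqref{adm} and $N\ge(d+2)/s$, then
\begin{equation}\label{PW1}
\E W_N^2\le\frac{10^5\delta^2d^2(2\alpha)^{2/s}\ln^2(16(2\alpha)^{1/s})}{(N+1)(N+2)}
+\frac{\delta^2\big(32(2\alpha)^{1/s}\big)^{d+1}}{2^N}.
\end{equation}
For $\varphi$ uniform on $\Sd$ and $N\ge d+2$, \cite[Theorem 6.1]{PW} gives
\begin{equation}\label{PW2}
\E W_N^2\le\frac{2e^{12}\delta^2d^3}{(N+1)(N+2)}+26\,\delta^2d^{3/2}\Big(\frac{11}{12}\Big)^{N/2}(1024d)^{d/2}.
\end{equation}

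Both bounds have the correct decay as $N\to\infty$. Their second terms, however, become small only when $N$ is at least of order $d\ln d$. At $N=2d$, for instance, each exceeds $\delta^2d^{d/2}$. It is therefore not clear from \eqref{PW1} what \eqref{adm} guarantees when the redundancy $N/d$ is bounded or close to one, or how many measurements are needed for the error to have a finite second moment. We answer these questions with matching upper and lower bounds.

\subsection*{Overview and main results}
Put $k=N-d+1$, and for $0<s\le1$ define
\begin{equation}\label{Mdef}
M_s(d,N)=\frac{d^2}{N^2}\Big(\frac Nk\Big)^{2/s}\frac{sk}{sk-2}\quad\text{if } sk>2,
\end{equation}
with $M_s(d,N)=\infty$ if $sk\le2$. The restriction $s\le 1$ is automatic in the setting of \cite{PW} when $d\ge2$. Our main result, Theorem \ref{main}, is that \eqref{adm} alone implies
\begin{equation}\label{overview}
\E W_N^2\le C^{1/s}\,\delta^2\alpha^{2/s}M_s(d,N),
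\end{equation}
where $C$ is an absolute constant. In comparison with \eqref{PW1}, the second term and the logarithm are gone, the range $N\ge(d+2)/s$ is enlarged to $N>d-1+2/s$, and nothing is assumed about $\|\varphi\|$.

Theorem \ref{sharp} shows that \eqref{overview} is optimal for all $d,N,\alpha,s$, apart from the value of $C$. For unit vectors it shows that the order is still optimal, and that the range of $N$ could be enlarged by at most one. Proposition \ref{necessary} shows that a condition of the form \eqref{adm} is necessary for $\E W_N^2$ to be finite.

Theorem \ref{unif} replaces \eqref{PW2} by
$$c\,\frac{\delta^2d^3}{(N-d)^2}\le\E W_N^2\le C\,\frac{\delta^2d^3}{(N-d)^2},\qquad N\ge d+2,$$
and extends this to all centered log-concave vectors with covariance $I/d$. Theorem \ref{exact} identifies the constant as $8/\pi$ for the uniform distribution when $N-d\to\infty$ and $N/d\to1$.

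The new ingredient is the coverage estimate in Theorem \ref{cover}. A union bound over a net of the sphere costs a factor $C^d$, while the relevant tail probabilities have exponent only $k$. This is too expensive when $k\ll d$. We instead control the maximizer of a {\em random} linear functional on each member of a decreasing chain of sections of the polytope. This bounds the mean width, and a Gaussian shift of length $\sqrt k$ then bounds the radius at a cost of only $C^k$.

Section \ref{background} reviews related work and fixes notation. Section \ref{direction} treats one linear functional, and Section \ref{coverage} proves the coverage estimate. General distributions are handled in Section \ref{general}, and uniform and log-concave distributions in Section \ref{uniform}.

\section{Background and notation}\label{background}

\subsection{Earlier work on consistent reconstruction and random polytopes}
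Rangan and Goyal \cite{RG} proved a Bayesian lower bound of order $N^{-2}$ for every estimator under uniform noise. After \cite{PW}, Jacques \cite{J} obtained bounds with logarithmic factors for dithered quantized Gaussian measurements, uniformly over a ball of signals. Yi and Neykov \cite{YN} proved high probability bounds for all consistent estimates under many random designs. Their net argument also gives logarithmic factors, and it uses order $d\ln d$ measurements for the uniform distribution. Baccelli and O'Reilly \cite{BO} showed that the zero cell of an isotropic Poisson hyperplane process of unit intensity has radius of order $d^{3/2}$ with high probability. This corresponds to letting $N\to\infty$ first in the uniform case.

At bounded redundancy our problem is close to that of bounding the inradius of $\operatorname{conv}\{\pm\varphi_n\}$, or the least singular value of the matrix with rows $\varphi_n$. Gu\'edon, Krahmer, K\"ummerle, Mendelson and Rauhut \cite{GKKMR} treat such polytopes under weak assumptions when $N$ is a sufficiently large multiple of $d$. Mourtada \cite{M} bounds the lower tail of the least singular value for isotropic vectors satisfying \eqref{adm} when $N\ge6d/s$.

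Tail bounds with the exponent $N-d+1$, valid for all $N\ge d$, were proved by Chen and Dongarra \cite{CD} for Gaussian matrices, and by Rudelson and Vershynin \cite{RV}, with an additive exponential term, for i.i.d.\ subgaussian entries. The Gaussian bound can be used to derive the upper estimate in Theorem \ref{unif} for the uniform distribution when $N/d$ is bounded. These results rely on independent coordinates, which are not available under \eqref{adm}.

Our starting point comes from scenario optimization. Campi and Garatti \cite{CG} found the sharp beta bound for the probability that the solution of a random convex program violates a fresh constraint; see also Calafiore \cite{Ca}. Lemma \ref{beta} is a case of their theorem, and its proof is their moment argument.

\subsection{Preliminaries and notation}
The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\mathbb B$ for the closed Euclidean unit ball and $g$ for a standard Gaussian vector in $\R^d$. For nonempty $K\subset\R^d$ and $r>0$ let
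$$h_K(\theta)=\sup_{u\in K}\ip{\theta}{u},\qquad w(K)=\E_g h_K(g),$$
$$\rad(K)=\sup_{u\in K}\|u\|,\qquad K^r=K\cap r\mathbb B.$$
The small ball function of $\varphi$ is
$$F(t)=\sup_{x\in\Sd}\Pr[|\ip{x}{\varphi}|\le t].$$

For $1\le m\le N$ and $j=N-m+1$, let $\beta_{N,m}$ have the beta density $m\binom Nm y^{j-1}(1-y)^{m-1}$ on $[0,1]$. Dropping the last factor gives
\begin{equation}\label{betatail}
\Pr[\beta_{N,m}\le p]\le\binom Nj p^j\le\Big(\frac{eNp}{j}\Big)^j .
\end{equation}
For $0\le\lambda<j$, the beta integral gives
\begin{align}
\E\beta_{N,m}^{-\lambda}&=\prod_{i=j}^N\frac{i}{i-\lambda},\label{betamom1}\\
\E(1-\beta_{N,m})^2\beta_{N,m}^{-\lambda}&=\frac{m(m+1)}{(N+1-\lambda)(N+2-\lambda)}\prod_{i=j}^N\frac{i}{i-\lambda}.\label{betamom2}
\end{align}
Both expectations are infinite when $\lambda\ge j$.

If $X\ge0$ has a nonincreasing density on $[0,\infty)$ and $\E X\le1$, then its distribution function is concave and is at least $1/2$ at the point $2$. Hence
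\begin{equation}\label{unimodal}
\Pr[X\le t]\ge\tfrac14\min(1,t).
\end{equation}

Let $Z$ be a coordinate of a uniform point of $\Sd$, with $d\ge2$. Then $\E Z^2=1/d$ and
\begin{equation}\label{spheremarg}
\tfrac14\min(1,\sqrt d\,t)\le\Pr[|Z|\le t]\le\sqrt d\,t .
\end{equation}
Indeed, for $d\ge3$ the density of $|Z|$ is nonincreasing and at most $\sqrt d$, see \cite[Section 2.2]{PW}, and for $d=2$ the distribution function is $\frac2\pi\arcsin t$ on $[0,1]$. Averaging over $x$ shows that every random unit vector in dimension $d\ge2$ satisfies
\begin{equation}\label{Flower}
F(t)\ge\tfrac14\min(1,\sqrt d\,t).
\end{equation}
For unit vectors, \eqref{adm} therefore forces $s\le1$ and $(4\alpha)^{1/s}\ge\sqrt d$.

Finally, a log-concave density $f$ on $\R$ with mean zero and variance one satisfies
\begin{equation}\label{logconc}
\sup f\le1\qquad\text{and}\qquad f(0)\ge1/8,
\end{equation}
see \cite[Lemma 5.5]{LV}.

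\section{Extreme points in a fixed direction}\label{direction}

A {\em random slab} will mean a set $S=\{u\in\R^d:b^-\le\ip{u}{\varphi}\le b^+\}$, where the pair $(b^-,b^+)$ is independent of $\varphi$, each of $b^-$ and $b^+$ has a density, and $b^-<0<b^+$ almost surely. Write
$$H(u)=\Pr[u\in S].$$
The sets $E_n$ are i.i.d.\ random slabs, and for them
\begin{equation}\label{Hformula}
H(u)=\E\Big(1-\frac{|\ip{u}{\varphi}|}{2\delta}\Big)_+=\int_0^1\Pr[|\ip{u}{\varphi}|\le2\delta v]\,dv .
\end{equation}

\begin{lemma}[Campi and Garatti]\label{beta}
Let $S_1,S_2,\dots$ be i.i.d.\ random slabs, let $L\subset\R^d$ be a fixed subspace of dimension $1\le m\le N$, and fix $\theta\in\R^d$. Put $K=L\cap S_1\cap\dots\cap S_N$.
\begin{enumerate}
\item[(i)] If $r>0$ and $H(u)\le p$ for all $u\in L$ with $\|u\|=r$, then
$$\Pr[h_K(\theta)>h_{K^r}(\theta)]\le\Pr[\beta_{N,m}\le p].$$
\item[(ii)] Suppose that $L=\R^d$, $\theta\ne0$ and $F(0)=0$. Then $K$ is almost surely compact. If $u$ is the shortest maximizer of $\ip{\theta}{\cdot}$ on $K$, then $H(u)$ has the distribution of $\beta_{N,d}$.
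\end{enumerate}
\end{lemma}

\begin{proof}
We treat the two parts together, taking $r=\infty$ in (ii). In that case any $d$ of the vectors $\theta,\varphi_1,\varphi_2,\dots$ are almost surely linearly independent, so any $d$ slabs have compact intersection.

\step{I} For a finite index set $J$ with $|J|\ge m$, let $u_J$ be the shortest maximizer of $\ip{\theta}{\cdot}$ on $L\cap r\mathbb B\cap\bigcap_{n\in J}S_n$. It exists and is unique. Let $\mathcal A(J)$ be the set of $n\in J$ with $\ip{u_J}{\varphi_n}\in\{b_n^-,b_n^+\}$.

Almost surely $|\mathcal A(J)|\le m$. Indeed, given the $\varphi_n$, a choice of one endpoint from each of $m+1$ slabs is a vector with a density on $\R^{m+1}$, so it almost surely avoids a given linear image of $L$. In case (ii), optimality puts $\theta$ in the span of $\{\varphi_n:n\in\mathcal A(J)\}$, and so $|\mathcal A(J)|=d$.

If $\mathcal A(J)\subset I\subset J$ and $|I|\ge m$, then $u_I=u_J$. Otherwise a small step from $u_J$ toward $u_I$ would respect all constraints in $J$, and would either increase the objective or preserve it and decrease the norm.

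\step{II} Give the slabs independent labels $\tau_n$, uniform on $[0,1]$. Complete $\mathcal A(J)$ to a set $\mathcal B(J)$ of exactly $m$ indices by adding the remaining elements of $J$ with the smallest labels. By Step I, an $m$-element set $I\subset J$ equals $\mathcal B(J)$ if and only if every $n\in J\setminus I$ satisfies
$$b_n^-<\ip{u_I}{\varphi_n}<b_n^+\quad\text{and}\quad \tau_n>\tau_i\ \text{ for all } i\in I\setminus\mathcal A(I).$$
Given the data indexed by $I$, these events are independent and have a common probability $Y_I\le H(u_I)$. In case (ii), $Y_I=H(u_I)$.

Fix $I=\{1,\dots,m\}$. Summing over the possible values of $\mathcal B(\{1,\dots,n\})$ gives
$$\binom nm\E Y_I^{\,n-m}=1\qquad\text{for all } n\ge m .$$
A distribution on $[0,1]$ is determined by its moments, so $Y_I$ has density $m(1-y)^{m-1}$. For $u=u_{\{1,\dots,N\}}$ it follows that
\begin{align*}
\Pr[H(u)\le p]&=\binom Nm\E\big[Y_I^{N-m}\mathbf 1_{\{H(u_I)\le p\}}\big]\\
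&\le\binom Nm\E\big[Y_I^{N-m}\mathbf 1_{\{Y_I\le p\}}\big]=\Pr[\beta_{N,m}\le p],
\end{align*}
with equality in case (ii). This proves (ii).

For (i), if $\|u\|<r$ then by convexity $u$ maximizes $\ip{\theta}{\cdot}$ on all of $K$. Thus $h_K(\theta)>h_{K^r}(\theta)$ implies $\|u\|=r$, and hence $H(u)\le p$.
\end{proof}

\begin{example}
Take $d=1$, $\varphi=1$ and $S_n=E_n$. Part (ii) says that the right endpoint of $P_N$ is distributed as $2\delta(1-\beta_{N,1})$. By \eqref{betamom2} its second moment is $8\delta^2/((N+1)(N+2))$, in agreement with \cite[Example 2.1]{PW}.
\end{example}

Part (i) and a net give a tail bound that is efficient when $N\gg d$.

\begin{proposition}\label{net}
Let $H$ be given by \eqref{Hformula}, let $r>0$, and suppose that $H(u)\le p$ whenever $\|u\|=r$. Then
$$\Pr[W_N>2r]\le3^d\Pr[\beta_{N,d}\le p]\le6^dp^{k/2}.$$
\end{proposition}

\begin{proof}
The sphere has a Euclidean $1$-net with at most $3^d$ points. If $u\in P_N$ and $\|u\|>2r$, then some $\theta$ in the net satisfies $\ip{\theta}{u}\ge\|u\|/2>r\ge h_{P_N^r}(\theta)$. Lemma \ref{beta}(i) gives the first inequality. The second follows from Markov's inequality, since $\E\beta_{N,d}^{-k/2}\le2^d$ by \eqref{betamom1}.
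\end{proof}

\section{Coverage processes with few bi-caps}\label{coverage}

Define
$$\rho_N=\min_{x\in\Sd}\ \max_{1\le n\le N}|\ip{x}{\varphi_n}| .$$
The bi-caps $\{x\in\Sd:|\ip{x}{\varphi_n}|>t\}$ cover the sphere exactly when $\rho_N>t$. Every $u\in P_N$ satisfies $|\ip{u}{\varphi_n}|\le2\delta$ for all $n$, so
\begin{equation}\label{Wrho}
W_N\le2\delta/\rho_N .
\end{equation}

\subsection{Radius, mean width and sections}
For a closed convex set $K=-K$ containing the origin, and for $r>0$, put
$$\eta(K,r)=\Pr\nolimits_g[h_K(g)>h_{K^r}(g)].$$
The next two lemmas concern deterministic sets.

\begin{lemma}\label{shift}
Let $K$ and $r$ be as above.
\begin{enumerate}
\item[(i)] If $\tau>0$ and $\eta(K,r)\le e^{-\tau^2}/32$, then $\rad(K)\le r+4w(K^r)/\tau$.
\item[(ii)] If $\eta(K,r)\le1/64$, then $w(K)\le\frac43w(K^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u\in K\setminus\{0\}$ and $v=u/\|u\|$. The density of the law of $g+\tau v$ with respect to that of $g$ has second moment $e^{\tau^2}$. By the Cauchy--Schwarz inequality,
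$$\Pr[h_K(g+\tau v)>h_{K^r}(g+\tau v)]\le\big(e^{\tau^2}\eta(K,r)\big)^{1/2}<\tfrac14 .$$
Also $\Pr[h_{K^r}(g)>4w(K^r)]\le\frac14$ and $\Pr[\ip{g}{u}<0]=\frac12$. Some $g$ avoids all three events, and for this $g$,
$$\tau\|u\|\le\ip{g+\tau v}{u}\le h_{K^r}(g+\tau v)\le4w(K^r)+\tau r .$$

(ii) By (i) with $\tau^2=\ln2$, the set $K$ is bounded. Symmetry gives $w(K)\ge\sqrt{2/\pi}\,\rad(K)$, so the Gaussian Poincar\'e inequality yields
$$\E h_K(g)^2\le w(K)^2+\rad(K)^2\le4w(K)^2.$$
Therefore $w(K)\le w(K^r)+2\sqrt{\eta(K,r)}\,w(K)\le w(K^r)+\frac14w(K)$.
\end{proof}

The passage to a section uses the familiar device of covering a quotient; compare \cite{LPT}.

\begin{lemma}\label{section}
Let $L'\subset L$ be subspaces with $\dim L-\dim L'=j$, and let $K=-K$ be a nonempty compact convex subset of $L\cap r\mathbb B$. Then
$$w(K)\le3r\sqrt j+3w(K\cap L').$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $L\cap(L')^\perp$. The volumetric covering bound, applied in the span of $\Pi K$, gives $V\subset K$ with $|V|\le9^j$ and $\Pi K\subset\Pi V+\frac14\Pi K$. For each $u\in K$ there are thus $v\in V$ and $y\in K$ with $u-v-y/4\in L'$. This vector also lies in $\frac94K$. Hence
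$$K\subset V+\tfrac14K+\tfrac94(K\cap L').$$
Since $w(V)\le r\sqrt{2j\ln9}\le\frac94r\sqrt j$, taking mean widths and rearranging proves the claim.
\end{proof}

\subsection{The coverage estimate}

\begin{theorem}\label{cover}
Let $\varphi$ be any random vector in $\R^d$, let $N\ge d$, and put $k=N-d+1$. Suppose that $t,p>0$ satisfy
\begin{equation}\label{profile}
F(\lambda t)\le\lambda p\qquad\text{for all }\lambda\ge1 .
\end{equation}
Then
$$\Pr\Big[\rho_N\le\frac t{260}\Big]\le\Big(\frac{650\,Np}{k}\Big)^k .$$
\end{theorem}

\begin{proof}
Put $z=eNp/k$. We may assume $z\le1/2$, since otherwise the bound exceeds one.

\step{I} We first construct the sections. Let $b_1,\dots,b_N$ be i.i.d.\ uniform on $[1,1.01]$ and independent of the $\varphi_n$, and set
$$K=\{u\in\R^d:|\ip{u}{\varphi_n}|\le b_n\text{ for }1\le n\le N\}.$$
This symmetric set is an intersection of i.i.d.\ random slabs, and $1/\rho_N\le\rad(K)$. Let $r=1.01/t$, and for $i\ge0$ define
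$$k_i=64^ik,\qquad r_i=64^{-i}r,\qquad m_i=\max(N+1-k_i,0).$$
Let $L_i$ be the span of the first $m_i$ coordinate vectors, and put $K_i=K\cap L_i$ and $\eta_i=\eta(K_i,r_i)$. Then $K_0=K$, and $K_i=\{0\}$ for large $i$.

\step{II} Next we show that all the $\eta_i$ are small. If $\|u\|=r_i$, then \eqref{profile} gives
$$H(u)\le F(1.01/r_i)=F(64^it)\le64^ip .$$
When $m_i\ge1$ we have $N-m_i+1=k_i$. Fubini's theorem, Lemma \ref{beta}(i) and \eqref{betatail} then give
$$\E\eta_i\le\Big(\frac{eN\,64^ip}{k_i}\Big)^{k_i}=z^{k_i}.$$
When $m_i=0$ we have $\eta_i=0$. Let $\Omega$ be the event that $\eta_0\le e^{-k}/64$ and $\eta_i\le1/64$ for all $i\ge1$. By Markov's inequality,
$$\Pr[\Omega^c]\le64e^kz^k+64\sum_{i\ge1}z^{k_i}\le64(e^k+1)z^k\le\Big(\frac{650\,Np}k\Big)^k,$$
where we used $64e(e+1)<650$.

\step{III} We now bound the mean width on $\Omega$. Note that $m_i-m_{i+1}\le64k_i$. Apply Lemma \ref{shift}(ii) to $K_i$, and then Lemma \ref{section} to $K_i^{r_i}$ with the subspaces $L_{i+1}\subset L_i$. This gives
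$$w(K_i)\le\tfrac43\big(24r_i\sqrt{k_i}+3w(K_{i+1})\big)=32\cdot8^{-i}r\sqrt k+4w(K_{i+1}).$$
Iterating until $K_i=\{0\}$, we obtain
$$w(K)\le32r\sqrt k\sum_{i\ge0}2^{-i}=64r\sqrt k .$$

\step{IV} On $\Omega$, Lemma \ref{shift}(i) applies to $K$ with $\tau=\sqrt k$. Hence
$$1/\rho_N\le\rad(K)\le r+4w(K)/\sqrt k\le257r<260/t .$$
The theorem follows from the bound on $\Pr[\Omega^c]$.
\end{proof}

For unit vectors, \eqref{profile} always holds with $p$ a constant multiple of $F(t)$.

\begin{corollary}\label{anylaw}
Let $d\ge2$ and let $\varphi$ have an arbitrary distribution on $\Sd$. For all $N\ge d$ and $t>0$,
$$\Pr\Big[W_N\ge\frac{520\,\delta}t\Big]\le\Pr\Big[\rho_N\le\frac t{260}\Big]\le\Big(\frac{CNF(t)}{N-d+1}\Big)^{N-d+1}.$$
\end{corollary}

\begin{proof}
By \eqref{Wrho} and Theorem \ref{cover}, it suffices to prove $F(T)\le C\lambda F(t)$ for $T=\lambda t$ and $\lambda\ge1$. If $T>1/2$, then \eqref{Flower} gives $F(t)\ge1/(8\lambda)$, which is enough.

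Suppose that $T\le1/2$. Fix $x\in\Sd$ and let $g'$ be a standard Gaussian vector in $x^\perp$, independent of $\varphi$. Given $\varphi$ with $|\ip{x}{\varphi}|\le T$, the variable $\ip{x+Tg'}{\varphi}$ is normal, with mean in $[-T,T]$ and standard deviation in $[T/2,T]$. Its density on $[-t,t]$ is therefore at least $c/T$. Since $\|x+Tg'\|\ge1$,
$$F(t)\ge\Pr[|\ip{x+Tg'}{\varphi}|\le t]\ge\frac c\lambda\Pr[|\ip{x}{\varphi}|\le T].$$
Now take the supremum over $x$.
\end{proof}

Inequality \eqref{Wrho} uses only $|\epsilon_n|\le\delta$. Corollary \ref{anylaw} therefore also bounds the supremum of the error over all signals and all such noise sequences, including those produced by undithered quantization.

\section{Sharp bounds for general distributions}\label{general}

The following is our main theorem.

\begin{theorem}\label{main}
Let $d\ge2$, and let $\varphi\in\R^d$ satisfy \eqref{adm} with $\alpha>0$ and $0<s\le1$. For all $N>d-1+2/s$,
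\begin{equation}\label{mainbound}
\E W_N^2\le C^{1/s}\,\delta^2\alpha^{2/s}M_s(d,N),
\end{equation}
where $M_s$ is defined in \eqref{Mdef}. If $s(N-d+1)\ge8d$, then moreover
\begin{equation}\label{largeN}
\E W_N^2\le\frac{6000\,\delta^2\alpha^{2/s}d^2}{s^2(N-d+1)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $a=\alpha^{1/s}$. The assumption on $N$ says that $sk>2$.

\step{I} We begin with the bound needed at low redundancy. Since $s\le1$, condition \eqref{profile} holds with $p=\alpha t^s$ for every $t>0$. Theorem \ref{cover} and \eqref{Wrho} give
\begin{equation}\label{tail}
\Pr\Big[W_N\ge520\,\delta a\Big(\frac{650N}k\Big)^{1/s}y\Big]\le y^{-sk},\qquad y\ge1 .
\end{equation}
Integrating this tail,
\begin{equation}\label{smallN}
\E W_N^2\le520^2\delta^2a^2\Big(\frac{650N}k\Big)^{2/s}\frac{sk}{sk-2}.
\end{equation}

\step{II} Next we prove \eqref{largeN}. If $\|u\|=2\delta ay$ with $y>0$, then \eqref{Hformula} and \eqref{adm} give
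$$H(u)\le\int_0^1\min(1,v/y)^s\,dv=
\begin{cases}1-sy/(1+s),&y\le1,\\ y^{-s}/(1+s),&y\ge1.\end{cases}$$
In both cases $H(u)\le(1+y/2)^{-s}$. For $y\le1$ this follows from $(1+y/2)^{-s}\ge1-sy/2$, and for $y\ge1$ from $(1+s)^{1/s}\ge2$. By Proposition \ref{net},
$$\Pr[W_N>8\delta av]\le6^d(1+v)^{-sk/2},\qquad v>0 .$$
Thus $W_N/(8\delta a)$ is stochastically dominated by $e^Y-1\le Ye^Y$, where
$$Y=\frac2{sk}(d\ln6+X)$$
and $X$ is a standard exponential variable. If $sk\ge8d\ge16$, then $e^{2Y}\le\sqrt6\,e^{X/4}$. Also, since $d\ge2$,
$$\E(d\ln6+X)^2e^{X/4}=\tfrac43\Big(\big(d\ln6+\tfrac43\big)^2+\tfrac{16}9\Big)\le9d^2 .$$
Hence $\E W_N^2\le2304\sqrt6\,\delta^2a^2d^2/(sk)^2$, which implies \eqref{largeN}.

\step{III} If $sk\ge8d$, then \eqref{mainbound} follows from \eqref{largeN}, because $d^2/k^2\le M_s(d,N)$ and $s^{-2}\le4^{1/s}$. If $sk<8d$, then $N\le9d/s$, so $1\le81\cdot4^{1/s}d^2/N^2$. In this case \eqref{mainbound} follows from \eqref{smallN}.
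\end{proof}

The exact law in Lemma \ref{beta}(ii) gives a lower bound of the same form.

\begin{proposition}\label{lower}
Let $d\ge1$, $a>0$ and $s,\gamma\in(0,1]$. Suppose that $F(0)=0$ and that, for all $x\in\Sd$ and $t>0$,
$$\E|\ip{x}{\varphi}|\le1/a\qquad\text{and}\qquad\Pr[|\ip{x}{\varphi}|\le t]\ge\gamma\min(1,at)^s .$$
Then for all $N\ge d$,
$$\E W_N^2\ge(\gamma/4)^{2/s}\,\delta^2a^2M_s(d,N).$$
\end{proposition}

\begin{proof}
Lemma \ref{beta}(ii) provides $u\in P_N$ such that $\beta=H(u)$ is distributed as $\beta_{N,d}$. By \eqref{Hformula},
$$1-\beta\le\frac{\|u\|}{2\delta a}\qquad\text{and}\qquad\beta\ge\frac\gamma2\min\Big(1,\frac{\delta a}{\|u\|}\Big)^s .$$
Use the first inequality when $\beta\ge\gamma/2$ and the second when $\beta<\gamma/2$. In either case,
$$W_N\ge\|u\|\ge\delta a\,(\gamma/2)^{1/s}(1-\beta)\beta^{-1/s}.$$
Put $\lambda=2/s\ge2$. If $\lambda\ge k$, the right side has infinite second moment. If $\lambda<k$, then
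$$\prod_{i=k+1}^N\frac i{i-\lambda}\ge\exp\Big(\lambda\sum_{i=k+1}^N\frac1i\Big)\ge\Big(\frac{N+1}{k+1}\Big)^\lambda\ge\Big(\frac N{2k}\Big)^\lambda .$$
So \eqref{betamom2} gives $\E(1-\beta)^2\beta^{-\lambda}\ge2^{-\lambda}M_s(d,N)$, as required.
\end{proof}

\begin{theorem}\label{sharp}
Let $d\ge2$, $\alpha>0$ and $0<s\le1$.
\begin{enumerate}
\item[(i)] There is a random vector $\varphi\in\R^d$ satisfying \eqref{adm} such that
$$\forall\,N\ge d,\qquad\E W_N^2\ge c^{1/s}\delta^2\alpha^{2/s}M_s(d,N).$$
In particular, $\E W_N^2=\infty$ for $N\le d-1+2/s$.
\item[(ii)] If $\alpha^{1/s}\ge10\sqrt d$, there is a random unit vector $\varphi\in\Sd$ satisfying \eqref{adm} such that
$$\forall\,N\ge d,\qquad\E W_N^2\ge c^{1/s}\delta^2\alpha^{2/s}M_s(d-1,N).$$
\end{enumerate}
\end{theorem}

By \eqref{Flower}, a restriction on $\alpha$ of the kind made in (ii) is unavoidable. When $sk>2$,
$$M_s(d-1,N)\ge4^{-1-1/s}\Big(1-\frac2{sk}\Big)M_s(d,N).$$
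Since $k$ is an integer, part (ii) matches \eqref{mainbound} throughout its range, up to a factor depending only on $s$.

\begin{proof}
Write $a=\alpha^{1/s}$. Let $R\in(0,1]$ satisfy $\Pr[R\le v]=(1-s)v^s$ for $0<v<1$, with the remaining mass $s$ at $1$. Direct integration gives
$$\E\min(1,v/R)=\min(1,v)^s,\qquad v\ge0 .$$
For $m\ge1$, let $\xi$ be uniform on $[-1,1]^m$ and independent of $R$, and put
$$\psi=10R\,\xi/a\in\R^m .$$
For a unit vector $x\in\R^m$, the variable $\ip{x}{\xi}$ is symmetric and log-concave with variance $1/3$. Its density is at most $\sqrt3$ by \eqref{logconc}, and \eqref{unimodal} applies to its absolute value. Conditioning on $R$, we get for all $y\in\R$ and $t\ge0$
\begin{align}
\Pr[|y+\ip{x}{\psi}|\le t]&\le(\sqrt3\,at/5)^s,\label{psiup}\\
\Pr[|\ip{x}{\psi}|\le t]&\ge\tfrac14\min(1,at/10)^s .\notag
\end{align}
Also $\E|\ip{x}{\psi}|\le10/a$. So Proposition \ref{lower} applies to $\psi$ in $\R^m$, with $\gamma=1/4$ and with $a/10$ in place of $a$. Taking $m=d$ and $\varphi=\psi$ proves (i).

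For (ii), take $m=d-1$, so that $\|\psi\|\le1$, and put
$$\varphi=\frac{(1,\psi)}{\sqrt{1+\|\psi\|^2}} .$$
Let $x=(x_0,x')\in\Sd$. Then $|\ip{x}{\varphi}|\ge|x_0+\ip{x'}{\psi}|/\sqrt2$. If $\|x'\|\ge1/2$, then \eqref{psiup} gives
$$\Pr[|\ip{x}{\varphi}|\le t]\le(2\sqrt6\,at/5)^s\le\alpha t^s.$$
If $\|x'\|<1/2$, then $|\ip{x}{\varphi}|\ge(\sqrt3-1)/(2\sqrt2)>1/4$, while $\alpha t^s\ge1$ for $t\ge1/4$. Thus \eqref{adm} holds.

Each interval $[\epsilon_n-\delta,\epsilon_n+\delta]$ contains zero. Hence $(0,u')\in P_N$ whenever $u'$ belongs to the error polytope in $\R^{d-1}$ formed from the vectors $\psi_n$ and the same noise. The lower bound for $\psi$ now proves (ii).
\end{proof}

We finish this section with a converse. Together with Theorem \ref{main}, it shows that $\E W_N^2=O(N^{-2})$ if and only if \eqref{adm} holds for some $\alpha$ and $s$.

\begin{proposition}\label{necessary}
Let $d\ge2$. If $\E W_N^2<\infty$ for some $N$, then \eqref{adm} holds with $s=2/N$ and $\alpha=2(\delta^{-2}\E W_N^2)^{1/N}$.
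\end{proposition}

\begin{proof}
For $x\in\Sd$ and $t>0$, formula \eqref{Hformula} and Markov's inequality give
\[
\big(\tfrac12\Pr[|\ip{x}{\varphi}|\le t]\big)^N\le H(\delta x/t)^N\le\Pr[W_N\ge\delta/t]\le t^2\delta^{-2}\E W_N^2 .\qedhere
\]
\end{proof}

\section{Sharp bounds for uniformly distributed measurements}\label{uniform}

For the uniform distribution, the upper and lower bounds of Section \ref{general} apply simultaneously. The same is true for log-concave distributions.

\begin{theorem}\label{unif}
Let $d\ge2$. Suppose that $\varphi$ is uniform on $\Sd$, or that $\varphi$ is log-concave with mean zero and covariance $I/d$. Then $\E W_N^2=\infty$ for $N\le d+1$, and
$$\forall\,N\ge d+2,\qquad c\,\frac{\delta^2d^3}{(N-d)^2}\le\E W_N^2\le C\,\frac{\delta^2d^3}{(N-d)^2}.$$
\end{theorem}

\begin{proof}
We have $M_1(d,N)=d^2/((N-d)^2-1)$ for $N\ge d+2$, and $M_1(d,N)=\infty$ otherwise. In both cases of the theorem, $\E|\ip{x}{\varphi}|\le1/\sqrt d$ for unit $x$. For the uniform distribution, \eqref{spheremarg} lets us apply Theorem \ref{main} and Proposition \ref{lower} with $s=1$, $\alpha=a=\sqrt d$ and $\gamma=1/4$.

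In the log-concave case, let $f$ be the density of $X=\sqrt d\,\ip{x}{\varphi}$. By \eqref{logconc}, condition \eqref{adm} holds with $s=1$ and $\alpha=2\sqrt d$. Moreover $\Pr[|X|\le2]\ge3/4$ and $\Pr[|X|\le1/4]\le1/2$, so $f(y)\ge1/14$ for some $y$ with $1/4\le|y|\le2$. Since $f(0)\ge1/8$, log-concavity gives $f\ge1/14$ between $0$ and $y$. Hence $\Pr[|X|\le t]\ge\min(1,t)/56$, and Proposition \ref{lower} applies with $a=\sqrt d$ and $\gamma=1/56$.
\end{proof}

When the redundancy tends to one, the constant can be computed.

\begin{theorem}\label{exact}
Let $\varphi$ be uniform on $\Sd$. If $N-d\to\infty$ and $N/d\to1$, then $(N-d)W_N/(\delta d^{3/2})$ converges to $\sqrt{8/\pi}$ in $L^2$. In particular,
$$\E W_N^2=\Big(\frac8\pi+o(1)\Big)\frac{\delta^2d^3}{(N-d)^2}.$$
\end{theorem}

The proof uses the familiar approximation $\sqrt N-\sqrt d$ for the least singular value $\sigma_{\min}$ of a Gaussian matrix. We verify it because $N-d$ may grow arbitrarily slowly.

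\begin{lemma}\label{smin}
Let $G$ be an $N\times d$ matrix with independent standard Gaussian entries, and put $\nu=N-d$. If $\nu\to\infty$ and $\nu/d\to0$, then $2\sqrt d\,\sigma_{\min}(G)/\nu\to1$ in probability.
\end{lemma}

\begin{proof}
By the bidiagonal reduction in \cite{S}, the singular values of $G$ are distributed as those of the $d\times d$ upper bidiagonal matrix $T$ with $T_{ll}=a_l$ and $T_{l,l+1}=-b_l$. Here the $a_l$ and $b_l$ are independent chi variables with $\nu+l$ and $l$ degrees of freedom, respectively. For $i\le j$,
$$(T^{-1})_{ij}=\frac{b_i\cdots b_{j-1}}{a_i\cdots a_j}\ge0 .$$

\step{I} Let $p$ be an even integer with $p\sim\sqrt\nu$. The moments of the chi distribution give $\|b_l\|_{L^p}\le\bar b_l$ and $\|1/a_l\|_{L^p}\le1/\bar a_l$, where
$$\bar a_l=\sqrt{\nu+l-p},\qquad\bar b_l=\sqrt{l+p}.$$
Form $\bar T$ from these numbers in the same way as $T$. By independence, $\|(T^{-1})_{ij}\|_{L^p}\le(\bar T^{-1})_{ij}$. Expanding the trace and applying H\"older's inequality to each term,
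$$\E\|T^{-1}\|^p\le\tr(\bar T^{-1}\bar T^{-\top})^{p/2}\le\|\bar T^{-1}\|^{p-2}\|\bar T^{-1}\|_{\rm HS}^2 .$$
For a unit vector $y$ we have $\ip{\bar Ty}{y}\ge\min_l(\bar a_l-\bar b_l)\ge(\nu-2p)/(2\sqrt N)$. Hence $\|\bar T^{-1}\|\le2\sqrt N/(\nu-2p)$. The squared column norms $c_j$ of $\bar T^{-1}$ satisfy $c_j=(1+\bar b_{j-1}^2c_{j-1})/\bar a_j^2$ with $c_0=0$, so $c_j\le1/(\nu-2p)$ by induction. It follows that
$$\big(\E\|T^{-1}\|^p\big)^{1/p}\le\nu^{1/p}\frac{2\sqrt N}{\nu-2p}=(1+o(1))\frac{2\sqrt d}\nu .$$

\step{II} Let $n=\lceil d/\sqrt\nu\,\rceil$. Since $\E(1/a_l)\ge(\nu+l)^{-1/2}$ and $\E b_l\ge\sqrt{l-1}$, for $d-n<i\le j\le d$ we have
$$\E(T^{-1})_{ij}\ge N^{-1/2}q^{j-i},\qquad q=\Big(\frac{d-n}{d-n+\nu+1}\Big)^{1/2}.$$
Here $1-q\sim\nu/(2d)$ and $n(1-q)\to\infty$. Testing $T^{-1}$ on the unit vector that is constant on the last $n$ coordinates and zero elsewhere gives
$$\E\|T^{-1}\|\ge N^{-1/2}\sum_{h=0}^{n-1}\Big(1-\frac hn\Big)q^h=(1-o(1))\frac{2\sqrt d}\nu .$$
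So $\nu\|T^{-1}\|/(2\sqrt d)$ has mean at least $1-o(1)$ and second moment at most $1+o(1)$. It therefore tends to $1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Put $\nu=N-d$. By \eqref{tail} with $s=1$ and $a=\sqrt d$, the squares of $\nu W_N/(\delta d^{3/2})$ are uniformly integrable. It is thus enough to prove convergence in probability, and $o(1)$ below is understood in that sense.

\step{I} Write $\varphi_n=g_n/\|g_n\|$, where the $g_n$ are the rows of a standard Gaussian matrix $G$. Let $\epsilon=(\epsilon_1,\dots,\epsilon_N)$, and define
$$Q=\epsilon+[-\delta,\delta]^N,\qquad\widetilde W=\max\{\|u\|:Gu\in Q\}.$$
Each side of the cube $Q$ is an interval containing zero, so
$$\widetilde W\min_n\|g_n\|\le W_N\le\widetilde W\max_n\|g_n\|.$$
Gaussian concentration and $N\le2d$ give $W_N=(1+o(1))\sqrt d\,\widetilde W$.

\step{II} Choose integers $m$ with $m/\nu\to\infty$ and $m/d\to0$. Let $V\subset\R^N$ be spanned by the eigenvectors of $GG^\top$ for its $m$ smallest eigenvalues, including the $\nu$ zero eigenvalues. Let $\Pi$ be the orthogonal projection onto $V$. By rotation invariance, $V$ is a uniformly distributed subspace, and it is independent of $\epsilon$.

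The random form of Dvoretzky's theorem for $\ell_1^N$, see \cite{FLM}, says that a uniform subspace of dimension $o(N)$ satisfies $\|v\|_1=(1+o(1))\sqrt{2N/\pi}$ uniformly over its unit vectors $v$. Also $\E\|\Pi\epsilon\|^2\le m\delta^2$. Since $h_Q(v)=\ip{\epsilon}{v}+\delta\|v\|_1$, it follows that
\begin{equation}\label{round}
(1-o(1))\,r\,(V\cap\mathbb B)\subset\Pi Q\subset(1+o(1))\,r\,(V\cap\mathbb B),\qquad r=\delta\sqrt{2N/\pi}.
\end{equation}

\step{III} Let $v\in V$ be a unit left singular vector for $\sigma_{\min}(G)$. By \eqref{round}, some $y\in Q$ has $\Pi y=(1-o(1))rv$. This $y$ is orthogonal to $\ker G^\top\subset V$, so $y=Gu$ for some $u$. Hence
$$\widetilde W\ge\|u\|\ge(1-o(1))\,r/\sigma_{\min}(G).$$

For the reverse inequality, let $G'$ consist of the first $N-m$ columns of $G$. Since $GG^\top\succeq G'G'^\top$, the eigenvalues of $GG^\top$ on $V^\perp$ are at least $\sigma_{\min}(G')^2$. Every $u$ with $Gu\in Q$ therefore satisfies
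$$\|u\|^2\le\frac{(1+o(1))r^2}{\sigma_{\min}(G)^2}+\frac{4\delta^2N}{\sigma_{\min}(G')^2}.$$
Lemma \ref{smin}, applied to both $G$ and $G'$, shows that $\sigma_{\min}(G)/\sigma_{\min}(G')\to0$. The second term is thus negligible, and
\[
W_N=(1+o(1))\sqrt d\cdot\delta\sqrt{\frac{2N}\pi}\cdot\frac{2\sqrt d}\nu=(1+o(1))\sqrt{\frac8\pi}\,\frac{\delta d^{3/2}}\nu .\qedhere
\]
\end{proof}

\begin{example}
Let $\varphi$ be as in Theorem \ref{unif}, and let $N_*$ be the least $N$ for which $\E W_N^2\le\varepsilon^2$. For every tolerance $\varepsilon>0$ and every $d\ge2$,
$$c\Big(1+\frac{\delta d^{3/2}}\varepsilon\Big)\le N_*-d\le C\Big(1+\frac{\delta d^{3/2}}\varepsilon\Big).$$
At $N=2d$ the mean squared worst case error has order $\delta^2d$, and at $N=d+2$ it has order $\delta^2d^3$. In both cases the right side of \eqref{PW2} exceeds $\delta^2d^{d/2}$.
\end{example}

\end{document}
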